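# Batch Splitting Accelerates Reweighted Huber Regression for Heavy-Tailed Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Online updating Huber regression fits each batch of a stream separately and merges the fits with Gram matrix weights. In practice each fit is computed by iteratively reweighted least squares from a least squares start. A step over all $N$ observations has the same order of cost whether or not the data are split, so we ask whether splitting lowers the number of steps. For symmetric errors with tail index in $[1,2)$ it does, and we determine by how much. On the entire dataset, a fixed number of steps does not improve the rate of least squares. After splitting, it improves that rate by a power of $N$. For Cauchy errors, $K$ steps on the entire dataset are inconsistent, while $K$ steps on batches of size $N^{1/(2K+1)}$ give an error of exact order $N^{-K/(2K+1)}$. When the population iteration converges, as it does for centered elliptical designs, we also find the sharp number of steps needed to match the exact Huber estimator. The best split lowers it from order $\log N$ to order $\sqrt{\log N}$. Finally, under Cauchy errors, the default stopping rule of the R function `rlm` makes the full-data fit inconsistent, while the split fit remains consistent.

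**Keywords:** online updating; Huber regression; iteratively reweighted least squares; infinite variance; computation complexity

## 1 Introduction

### 1.1 Background

A data stream may be too large to store, and its responses may be heavy-tailed. Tao and Wang (2022) address both difficulties with online updating Huber regression (UHR). This method fits a Huber (1964) regression to each batch and averages the fits, using the batch Gram matrices as weights.

Their theory concerns exact minimizers. Their implementation uses the R function `rlm` (Venables and Ripley, 2002), which starts from least squares and runs iteratively reweighted least squares (IRLS; Holland and Welsch, 1977). When the errors have no variance, least squares is a poor start, and the number of IRLS steps affects the rate of convergence.

### 1.2 Related Works

Merged local estimators were studied by Lin and Xi (2011), Zhang et al. (2013), Schifano et al. (2016) and Rosenblatt and Nadler (2016). Jiang et al. (2024) give a renewable Huber estimator based on smoothing. The usual aim of this literature is to show that splitting loses little accuracy.

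Splitting can also gain accuracy. Banerjee et al. (2019) show that averaging improves the pointwise rate of cube-root estimators. Zinkevich et al. (2010) average unfinished runs of stochastic gradient descent. The variance reduction behind these results is one of the two effects used below.

For reweighting on a single sample, the known result is negative. He and Portnoy (1992) proved that a reweighted least squares estimator converges no faster than a slowly converging initial estimator. Welsh and Ronchetti (2002) compare such steps with the Newton steps studied by Bickel (1975). The linear recursion in our Lemma 3 is a uniform version of the one behind these results; see also Dollinger and Staudte (1991). Mukhoty et al. (2019) and Peng et al. (2022) prove convergence rates for modified IRLS schemes on a single corrupted dataset. To our knowledge, the effect of splitting on the number of reweighting steps has not been determined.

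### 1.3 Motivations

Two findings of Tao and Wang (2022) lead to our question. First, they argue that UHR is cheaper than the full-data fit, charging each IRLS step a cost quadratic in the sample size. The weight matrix is diagonal, however, so the cost is linear. Any saving in the order of the cost must come from fewer steps. Second, in their Cauchy experiment the full-data fit has about fifty times the mean squared error of UHR. The asymptotic theory of exact minimizers does not explain this.

We therefore ask: *does the same number of reweighting steps achieve more on split data?* Our contributions, stated here for Cauchy errors and $b$ batches of size $n$, are as follows.

1. After a fixed number $K$ of steps, the error has exact order $b^{-1/2}+n^{-K}$. With no steps, the merged estimator is exactly full-data least squares. Splitting thus removes the barrier found by He and Portnoy.
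2. Let $e^{-L}$ be the local contraction factor of IRLS. Matching the exact Huber estimator takes about $(\log N)/(2L)$ steps without splitting, and about $\frac12\sqrt{(\log N)/L}$ steps with the best split.
3. With the default stopping rule of `rlm`, the full-data fit is inconsistent. UHR is consistent when $b\to\infty$ and $n$ does not grow too slowly.

Two effects produce the gain. The unfinished parts of the local iterations are independent and symmetric, so they average out. In addition, an error much larger than $n$ throws its own batch's initial fit far from the truth. From there, each step divides the distance by about $n$, rather than by a constant. In the entire dataset, no error is large enough relative to $N$ to trigger this fast regime.

Section 2 defines the estimators. Section 3 states and proves the results. Section 4 compares them with the published experiment, and Section 5 discusses their limits.

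## 2 Methodology

### 2.1 Notation and Oracle Estimator

We observe $N=bn$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$ in $b$ batches of size $n>2p$, where $y=x^T\theta_0+\epsilon$. The dimension $p$ is fixed and $N\to\infty$. We assume the following throughout.

**(N1)** The error $\epsilon$ is independent of $x$ and has a symmetric, bounded, continuous and positive density $f$. For some $\alpha\in[1,2)$ and $c_1,c_2>0$,
$$c_1s^{-\alpha}\le P(|\epsilon|>s)\le c_2s^{-\alpha}\qquad(s\ge1).$$

**(N2)** $E\exp(c|x|^2)<\infty$ for some $c>0$, and $P(x^Tu=0)=0$ for every $u\ne0$.

These conditions cover Cauchy errors and Gaussian covariates, with or without an intercept. Put $\Sigma=Exx^T$. The Huber score and weight with cutoff $k$ are
$$\psi_k(r)=\max\{-k,\min(r,k)\},\qquad w_k(r)=\min(1,k/|r|).$$
Fix $\kappa>0$. The default of `rlm` is $\kappa=1.345/0.6745$. Define
$$k_0=\kappa\operatorname{med}|\epsilon|,\quad a=P(|\epsilon|\le k_0),\quad \lambda=1-\frac{a}{Ew_{k_0}(\epsilon)}\in(0,1),\quad L=\log\frac1\lambda .$$

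The Oracle estimator $\hat\theta_N$ is the exact minimizer of the full-data Huber loss with cutoff $k_0$. It has the standard expansion for convex M-estimators (Niemiro, 1992):
$$\sqrt N(\hat\theta_N-\theta_0)=\frac{\Sigma^{-1}}{a\sqrt N}\sum_{t,i}x_{ti}\psi_{k_0}(\epsilon_{ti})+o_p(1).\tag{1}$$
An estimator is *Oracle equivalent* if it differs from $\hat\theta_N$ by $o_p(N^{-1/2})$. It then has the same normal limit, with covariance $a^{-2}E\psi_{k_0}^2(\epsilon)\,\Sigma^{-1}$.

### 2.2 The $K$-Step Online Updating Estimator

Let $X_t$ be the design matrix of batch $t$, and let $G_t=X_t^TX_t$.

**Algorithm 1.** Set $U=0$ and $V=0$. For $t=1,\dots,b$:

1. Compute the least squares fit $\theta_t^{(0)}$ on batch $t$.
2. For $j=1,\dots,K$, take the residuals $r_i$ of $\theta_t^{(j-1)}$ and set $k=\kappa\operatorname{med}_i|r_i|$. Let $\theta_t^{(j)}$ be the least squares fit with weights $w_k(r_i)$.
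3. Add $G_t$ to $U$ and $G_t\theta_t^{(K)}$ to $V$.

Return $\hat\theta^{(K)}=U^{-1}V$.

The case $b=1$ is IRLS on the entire dataset. Almost surely, any $p$ covariate vectors are linearly independent and no parameter fits $p+1$ observations exactly. Since $n>2p$, every cutoff is positive and the algorithm is well defined.

## 3 Properties of the $K$-Step Estimator

Most of our results use a mild condition on the batch size, which allows $b=1$.

**(N3)** $\log n/\log\log N\to\infty$.

We write
$$\ell=\log N,\qquad \zeta=\ell^2/\sqrt n,\qquad m=\min(n,N^{1/\alpha}).$$
Note that $n\le m^\alpha\le N$. Under (N3), $n$ exceeds every fixed power of $\ell$. The positive constants $c,C$ may change from line to line. They do not depend on $N$ or $n$, nor on $K$ unless $K$ is fixed. All bounds are for large $N$.

### 3.1 Auxiliary Results

By equivariance, we take $\theta_0=0$ and $\Sigma=I$ in all proofs. Within a batch, let $P_n$ denote the empirical mean. Put $r=\epsilon-x^T\delta$ and $k_n(\delta)=\kappa\operatorname{med}_i|r_i|$. One IRLS step is the map
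$$T_n(\delta)=H_n^{-1}P_n[w_k(r)x\epsilon]=\delta+H_n^{-1}P_n[x\psi_k(r)],\qquad H_n=P_n[w_k(r)xx^T],\tag{2}$$
with $k=k_n(\delta)$. The population map $T$ is defined in the same way, using expectations and the cutoff $k(\delta)=\kappa\operatorname{med}|\epsilon-x^T\delta|$.

Let $S=\sum_ix_i\epsilon_i$. The iterates are $\delta_0=G^{-1}S$ and $\delta_j=T_n^j(\delta_0)$. We also use
$$d=|\delta_0|,\qquad \xi=a^{-1}P_n[x\psi_{k_0}(\epsilon)],\qquad W=\sum_i(1+|x_i|^2)1\{|\epsilon_i|>n^{9/8}\},\qquad Z=G\delta_K .$$
A subscript $t$ identifies the batch. Thus
$$\hat\theta^{(K)}=U^{-1}\sum_tZ_t,\qquad U/N\to_p I.\tag{3}$$

**Lemma 1.** *Under (N3), a batch has the following properties with probability at least $1-N^{-2}$.*

- **(R1)** *$\max_i|x_i|^2\le C\ell$.*
- **(R2)** *$|(P_n-E)[\phi(x)1_A]|\le\zeta$ for every monomial $\phi$ of degree at most two and every open or closed half-space $A$ in the variables $(x,\epsilon)$.*
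- **(R3)** *$P_n\min(|\epsilon|,R)\le C\ell(1+R/n)$ for $1\le R\le n^{9/8}$.*

*Proof.* Property (R1) follows from (N2) and a union bound.

For (R2), truncate $\phi$ to the set $|x|^2\le C\ell$. This changes the expectations by $O(1/N)$ and makes the functions bounded by $C\ell$. Half-spaces pick out at most $(n+1)^{p+2}$ subsets of the sample. Symmetrization and the bounded differences inequality (Boucheron et al., 2013) therefore bound the supremum by $C\ell\sqrt{\ell/n}=o(\zeta)$, except with probability $N^{-3}$.

For (R3), a sum of independent variables in $[0,R]$ exceeds twice its mean plus $4\ell R$ with probability at most $N^{-4}$, by Chernoff's bound. Here $E\min(|\epsilon|,R)\le C\ell$. Take a union bound over dyadic $R$ and use monotonicity. ∎

We call such a batch *regular*. All batches are regular with probability at least $1-1/N$. On a regular batch, $G/n=I+O(\zeta)$, and hence $d\le2|S|/n$.

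The next lemma describes the fast regime.

**Lemma 2.** *Assume (N3). On a regular batch, $W\le C\ell^2$. Moreover, with $q=CW/n$, for all $\delta$ and all $j\ge0$,*
$$|T_n(\delta)|\le C(1+|\delta|)^{1/4}+q|\delta|,\tag{4}$$
$$|\delta_j|\le C(1+d)^{1/4}+q^jd.\tag{5}$$

*Proof.* Taking $R=n^{9/8}$ in (R3) shows that at most $C\ell$ errors exceed $n^{9/8}$ in absolute value. With (R1), this gives $W\le C\ell^2$.

By (N2) and compactness of the sphere, there is $h>0$ such that
$$\sup_{|u|=1}P(|x^Tu|\le h)\le1/5.\tag{6}$$
By (R2), the corresponding empirical fraction is at most $1/4$. At least half of the weights are at least $\min(1,\kappa)$. Hence $H_n\succeq cI$ for every $\delta$.

Put $R=1+|\delta|$. For a large constant $A$, (R2) shows that more than half of the observations satisfy both $|\epsilon_i|\le A$ and $|x_i^T\delta|\le A|\delta|$. Thus $k_n(\delta)\le CR$. Since $w_k(r)|\epsilon|\le\min(|\epsilon|,k+|x||\delta|)$, we obtain
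$$|T_n(\delta)|\le CP_n[(1+|x|^2)\min(|\epsilon|,R')]+CRW/n,\qquad R'=\min(R,n^{9/8}).$$

If $R\le\ell^{15}$, write $\min(|\epsilon|,R')=\int_0^{R'}1\{|\epsilon|>s\}\,ds$. By (R2), the first term is at most $C\log(1+R)+C\zeta R\le CR^{1/4}$.

If $R>\ell^{15}$, then (R1) and (R3) bound that term by
$$C\ell^2(1+R'/n)\le C\ell^2R^{1/9}\le CR^{1/4}.$$
This proves (4).

In particular $|T_n(\delta)|\le C+|\delta|/2$, so $|\delta_j|\le C+d$ for all $j$. Then (4) gives $|\delta_{j+1}|\le C(1+d)^{1/4}+q|\delta_j|$, and (5) follows. ∎

Near the true value, the iteration contracts only by the factor $\lambda$.

**Lemma 3.** *Assume (N3). The map $T$ is continuous. On a regular batch, $|\xi|\le C\zeta$ and $\sup_{|\delta|\le R}|T_n(\delta)-T(\delta)|\le C_R\zeta$ for every fixed $R$. There is also $r_0>0$ such that, for $|\delta|\le r_0$ and all $j\ge0$,*
$$|T_n^j(\delta)-\lambda^j\delta-(1-\lambda^j)\xi|\le\tfrac12\lambda^j|\delta|+C\zeta^2.\tag{7}$$

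*Proof.* The function $P(|r|\le s)$ is Lipschitz in $\delta$. Its derivative in $s$ is $E[f(x^T\delta+s)+f(x^T\delta-s)]$, which is positive and continuous. Therefore $k(\delta)$ is positive and locally Lipschitz. By (R2), $k_n(\delta)=k(\delta)+O(\zeta)$ on bounded sets. Now use the identities
$$w_k(r)=\int_0^11\{|r|\le k/s\}\,ds,\qquad \psi_k(r)=\int_0^k\big(1\{r>s\}-1\{r<-s\}\big)\,ds.$$
They show that both empirical means in (2) are within $O(\zeta)$ of their expectations on bounded sets. These expectations are locally Lipschitz in $(\delta,k)$ for $k>0$, and $E[x\psi_{k_0}(\epsilon)]=0$. This proves the claims preceding (7).

Let $|\delta|\le1$ and $v=|\delta|+\zeta$. Then $k_n(\delta)=k_0+O(v)$ and $H_n=Ew_{k_0}(\epsilon)I+O(v)$. On the segment from $(0,k_0)$ to $(\delta,k_n(\delta))$, the derivatives of the piecewise linear function $P_n[x\psi_k(r)]$ in $\delta$ and $k$ are
$$-P_n[xx^T1\{|r|\le k\}]=-aI+O(v),\qquad P_n[x\operatorname{sign}(r)1\{|r|>k\}]=O(v).$$
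Here we used (R2) and the boundedness and symmetry of $f$. Integration along the segment gives $P_n[x\psi_{k_n(\delta)}(r)]=a\xi-a\delta+O(v^2)$. Hence
$$T_n(\delta)=\lambda\delta+(1-\lambda)\xi+O(|\delta|^2+\zeta^2).\tag{8}$$

Put $\nu=\lambda^{2/3}$, so that $\nu^2<\lambda<\nu$. If $r_0$ is small, (8) gives $|T_n(\delta)|\le\nu|\delta|+C\zeta$ on the ball of radius $r_0$. This ball is therefore invariant, and $|T_n^i(\delta)|\le\nu^i|\delta|+C\zeta$. Iterating (8) bounds the left side of (7) by
$$C\sum_{i<j}\lambda^{j-1-i}(\nu^{2i}|\delta|^2+\zeta^2)\le C\lambda^j|\delta|^2+C\zeta^2 .$$
Finally, decrease $r_0$ until $Cr_0\le1/2$. ∎

We next pass from one batch to the merged estimator. Let $Y_t$ be a function of batch $t$ that changes sign when all errors in that batch change sign. Both $Z_t$ and $Z_t-n\xi_t$ have this property. Multiplying the $Y_t$ by independent random signs $\sigma_t$ preserves their joint law.

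Given the $Y_t$, the variable $|\sum\sigma_tY_t|^2$ has mean $\sum|Y_t|^2$ and second moment at most $3(\sum|Y_t|^2)^2$. The Markov and Paley–Zygmund inequalities give, for any positive sequence $z_N$,
$$\sum_t|Y_t|^2=O_p(z_N^2)\quad\Longrightarrow\quad\sum_tY_t=O_p(z_N),\tag{9}$$
$$P\Big(\Big|\sum_tY_t\Big|\ge \frac{z_N}2\Big)\ge\frac1{12}P\Big(\sum_t|Y_t|^2\ge z_N^2\Big).\tag{10}$$
It is therefore enough to estimate sums of squares.

**Lemma 4.** *Assume (N3), and put $g(u)=\min(u,u^{3/8})$. For every fixed integer $j\ge0$,*
$$\sum_t(1+W_t)^{2j}|S_t|^2=O_p(N^{2/\alpha}),\qquad \sum_tn^2g(d_t)^2=O_p(Nm^{2-\alpha}).$$

*Proof.* By (N1), $E[\epsilon^21\{|\epsilon|\le s\}]\le Cs^{2-\alpha}$. Delete from the $S_t$ all errors exceeding $AN^{1/\alpha}$ in absolute value. This changes the first sum with probability at most $c_2A^{-\alpha}$.

In the expectation of the truncated sum, cross terms vanish because $W$ does not depend on the error signs. For the $i$th diagonal term, use $W\le1+|x_i|^2+W'$, where $W'$ omits observation $i$. The variable $W'$ is independent of that observation. Its moments are bounded, by (N2) and $nP(|\epsilon|>n^{9/8})\le C$. The expectation is thus at most $C_jN(AN^{1/\alpha})^{2-\alpha}=C_jA^{2-\alpha}N^{2/\alpha}$. This proves the first claim.

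If $m=N^{1/\alpha}$, the second claim follows from the first, since $g(d)\le2|S|/n$ on regular batches. Otherwise $m=n$. Truncation at $nu$ and Chebyshev's inequality give $P(|S|>nu)\le Cn^{1-\alpha}u^{-\alpha}$ for all $u>0$. Hence
$$Eg(|S|/n)^2\le Cn^{1-\alpha}\Big(\int_0^1u^{1-\alpha}du+\int_1^\infty u^{-1/4-\alpha}du\Big)\le Cn^{1-\alpha}.$$
Multiplying by $bn^2$ completes the proof. ∎

The lower bounds have two sources: errors of size about $m$, and the largest error in the stream.

**Lemma 5.** *There are constants $c>0$ and $c_*\in(0,1)$ such that the following hold, where $K$ may depend on $N$.*

*(i) If (N3) holds and $B:=\lambda^Km^{1-\alpha/2}\ge\ell^3$, then $P(|\hat\theta^{(K)}-\theta_0|\ge cB/\sqrt N)\ge c$.*

*(ii) For any $n>2p$, if $D:=c_*^{K+1}N^{1/\alpha}n^{-K}\ge n\ell^2$, then $P(|\hat\theta^{(K)}-\theta_0|\ge cD/N)\ge c$.*

*Proof of (i).* Choose $A>1$ so that $P(1/A\le|x|\le A)\ge1/2$ and $P(s<|\epsilon|\le As)\ge c_1s^{-\alpha}/2$ for $s\ge1$. Put $\eta=r_0/(4A^2)$ and fix $0<\eta'<\eta$. Let $\mathcal E_i$ be the event
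$$\frac1A\le|x_i|\le A,\quad \eta m<|\epsilon_i|\le A\eta m,\quad \max_{j\ne i}|\epsilon_j|\le\eta'm,\quad \Big|\sum_{j\ne i}x_j\epsilon_j\Big|\le\frac{\eta m}{2A}.$$
Since $m^\alpha\ge n$, the third requirement has probability bounded below. Conditionally on it, the last sum has second moment at most $Cn(\eta'm)^{2-\alpha}\le C\eta'^{\,2-\alpha}m^2$. For small fixed $\eta'$, it follows that $P(\mathcal E_i)\ge cm^{-\alpha}$.

The events $\mathcal E_i$ are disjoint, and each implies $cm\le|S|\le r_0n/2$. Also $N^{-2}=o(nm^{-\alpha})$. So, with probability at least $cnm^{-\alpha}$, a batch is regular and has $cm/n\le d\le r_0$. For such a batch, (7) gives
$$|\delta_K|\ge\lambda^Kd/2-C\zeta.$$
Since $\lambda^Km/n\ge B/\sqrt n\ge\ell\zeta$, we get $|Z|\ge c\lambda^Km$.

The number of these batches is binomial with mean at least $cNm^{-\alpha}\ge c$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$. On that event, $\sum|Z_t|^2\ge cNB^2$. Apply (10) and (3).

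*Proof of (ii).* Consider the batch containing the largest absolute error $M$ in the stream, and label that observation $1$. Its covariates are still independent copies of $x$. Put $\Delta=\sum_{i=2}^n(1+|x_i|)|\epsilon_i|$. For a large constant $A$, the following hold together with probability at least $1/2$:

- $M\ge N^{1/\alpha}/A$ and $\Delta\le An\ell$;
- $1/A\le|x_1|\le A$ and $\sum_i|x_i|^2\le An$;
- for every unit vector $u$, more than $n/2$ indices $i\ge2$ satisfy $|x_i^Tu|\ge1/A$.

For the first item, (N1) gives $N^{1/\alpha}/A\le M\le N^2$ with probability near one. Given such an $M$, each other absolute error has conditional mean at most $C\ell$, so Markov's inequality applies. The second item follows from (N2).

For large $n$, the third item follows from (6) and the uniform law of large numbers for half-spaces. For each of the finitely many remaining $n$, at least $n-p>n/2$ of the inner products are nonzero for every $u$. Compactness of the sphere then gives the claim for large $A$.

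Work on this event. If $|\delta|\ge2A\Delta$, more than half of the absolute residuals are at least $|\delta|/(2A)$. Hence $k_n(\delta)\ge c|\delta|$. Since $|r_1|\le M+A|\delta|$, the weight of observation $1$ satisfies $w_1M\ge c\min(M,|\delta|)$. All weights are at most one, so
$$|T_n(\delta)|\ge\frac{c\min(M,|\delta|)-\Delta}{An},\qquad |\delta_0|\ge\frac{M/A-\Delta}{An}.$$

Set $e_j=(c_*/n)^{j+1}N^{1/\alpha}$. For $-1\le j<K$, we have $M\ge e_j/A$ and $e_j\ge D\ge\ell\Delta/A$. If $c_*$ is small enough, induction gives $|\delta_j|\ge e_j$ for $0\le j\le K$. The third item also gives $G\succeq nI/(2A^2)$. Thus $|Z|\ge cne_K=cD$. Apply (10) and (3). ∎

### 3.2 Rate of Convergence

We say that an error has *exact order* $\varrho_N$ if it is $O_p(\varrho_N)$ and, for some $c>0$, exceeds $c\varrho_N$ with probability bounded away from zero.

**Theorem 1.** *Assume (N1)–(N3) and fix $K\ge1$. Then $|\hat\theta^{(K)}-\theta_0|$ has exact order*
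$$\varrho_N=\frac{m^{1-\alpha/2}}{\sqrt N}+\frac{N^{1/\alpha-1}}{n^K}.\tag{11}$$

*Proof.* On a regular batch, use (7) if $d\le r_0$ and (5) otherwise. In both cases,
$$|Z|\le C\big\{ng(d)+n|\xi|+n\zeta^2+n^{-K}W^K|S|\big\}.$$
We have $E\sum_tn^2|\xi_t|^2\le CN$ and $bn^2\zeta^4=b\ell^8=o(N)$. Lemma 4 therefore gives $\sum|Z_t|^2=O_p(N^2\varrho_N^2)$. The upper bound follows from (9) and (3).

If the first term of (11) is the larger, the lower bound is Lemma 5(i). Its condition follows from (N3).

If the second term is the larger, then $N^{1/\alpha}n^{-K}\ge\sqrt N\,m^{1-\alpha/2}$. This implies $n\le N^{1/\alpha-1/2}\le\sqrt N$. Hence $D\ge cn\,m^{1-\alpha/2}\ge n\ell^2$, and Lemma 5(ii) applies. ∎

For $b=1$, (11) has the least squares order $N^{1/\alpha-1}$, whatever the value of $K$. Balancing its two terms gives the best batch size and rate:
$$n\asymp N^\gamma,\qquad \gamma=\frac{2-\alpha}{\alpha(2K+2-\alpha)},\qquad \varrho_N\asymp N^{-1/2+(1-\alpha/2)\gamma}.$$
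For Cauchy errors, $\varrho_N=b^{-1/2}+n^{-K}$, and the best rate is $N^{-K/(2K+1)}$. A single step already turns an inconsistent start into an estimator with rate $N^{-1/3}$.

### 3.3 Asymptotic Normality and Computation Complexity

We now let $K$ grow. For the upper bound, the population iteration must converge.

**(N4)** $T^j(\delta)\to0$ as $j\to\infty$, for every $\delta$.

**Lemma 6.** *We have $T(\delta)\ne0$ whenever $\delta\ne0$. Condition (N4) holds if $p=1$, or if $x$ is elliptically symmetric about zero. For any design satisfying (N2), it holds for all sufficiently large $\kappa$.*

*Proof.* For $z>0$, symmetry and positivity of $f$ give $E\psi_k(\epsilon-z)<0$ and
$$E[w_k(\epsilon-z)\epsilon]=\int_0^\infty s\{w_k(s-z)-w_k(s+z)\}f(s)\,ds>0.$$
Both expectations are odd in $z$. Now take $z=x^T\delta$ with $\delta\ne0$, and put $k=k(\delta)$ and $w=w_k(r)$. Since $w\epsilon=wz+\psi_k(r)$,
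$$0<E[wz\epsilon]<E[wz^2].$$
The first inequality shows that $T(\delta)\ne0$.

If $p=1$, or if the standardized $x$ is spherical, then $T(\delta)$ is a multiple of $\delta$. The multiple is $E[wz\epsilon]/E[wz^2]\in(0,1)$. Continuity of $T$ now gives (N4).

For a general design and $\kappa\ge1$, (6) and the boundedness of $f$ give $E[wxx^T]\succeq cI$ and $k(\delta)\ge c\kappa(1+|\delta|)$, with $c$ independent of $\kappa$. For fixed $z$,
$$E[w_k(\epsilon-z)\epsilon]=z\Big\{Ew_k(\epsilon-z)-\int_0^1P(|\epsilon-sz|\le k)\,ds\Big\}.$$
Both terms in braces lie between $P(|\epsilon|+|z|\le k)$ and $1$. Therefore
$$|T(\delta)|\le C|\delta|\,E\big[|x|^21\{|\epsilon|+|x|>c\kappa\}\big].$$
This is at most $|\delta|/2$ for large $\kappa$. ∎

Define
$$K^*(n)=\Big(1-\frac\alpha2\Big)\max\Big\{\frac{\log m}{L},\ \frac{\log N}{\alpha\log n}\Big\},\qquad \Lambda=\frac{\log N}{\alpha L}.$$
For large $N$,
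$$K^*(N)=(1-\alpha/2)\Lambda,\qquad K^*(n)\ge(1-\alpha/2)\sqrt\Lambda\quad\text{for every }n.\tag{12}$$
Indeed, if $m=n$, the two terms in the maximum have product $\Lambda$. Otherwise the first term equals $\Lambda$. The lower bound is attained asymptotically when
$$\log n\sim\sqrt{L\log N/\alpha}.\tag{13}$$

**Theorem 2.** *Assume (N1) and (N2), and fix $\eta\in(0,1)$.*

*(i) If (N3) and (N4) hold and $K\ge(1+\eta)K^*(n)$, then $\hat\theta^{(K)}$ is Oracle equivalent.*

*(ii) If $n\to\infty$ and $K\le(1-\eta)K^*(n)$, then $\sqrt N(\hat\theta^{(K)}-\theta_0)$ is not bounded in probability.*

*(iii) If $K\le(1-\eta)(1-\alpha/2)\sqrt\Lambda$, the conclusion of (ii) holds for every choice of $n>2p$.*

*Proof of (i).* Work on a regular batch and put $\omega=n/\ell^3$. Then $q\le1/(2\omega)$. By (4), there is a constant $R_0\ge e$ such that
$$|T_n(\delta)|\le\max\{|\delta|^{1/2},|\delta|/\omega\}\qquad(|\delta|\ge R_0).$$
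While $|\delta_j|\ge\omega^2$, each step lowers $\log|\delta_j|$ by at least $\log\omega$. After that, each step at least halves it, until $|\delta_j|\le R_0$.

By (N4), continuity and compactness, every population orbit starting in this ball enters $\{|\delta|<r_0/2\}$ within a fixed number of steps. By the uniform approximation in Lemma 3, the sample orbit enters $\{|\delta|\le r_0\}$ within the same number. The first index $J$ with $|\delta_J|\le r_0$ therefore satisfies
$$J\le\frac{\log(1+d)}{\log\omega}+C\log\ell,\qquad\text{so}\qquad\lambda^{-J}\le\ell^C(1+d)^{1/8}.$$

There are three cases.

- If $d\le r_0$, then (7) gives $|\delta_K-\xi|\le C\lambda^K(d+\zeta)+C\zeta^2$.
- If $d>r_0$ and $K\ge J$, apply (7) from time $J$. This gives $|\delta_K-\xi|\le C\lambda^{K-J}+C\zeta^2$.
- If $d>r_0$ and $K<J$, use (5) and $\lambda^{K-J}\ge1$. This gives $|\delta_K-\xi|\le C\lambda^{K-J}(1+d)^{1/4}+\omega^{-K}d$.

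In every case,
$$|\delta_K-\xi|\le\ell^C\lambda^K\{g(d)+\zeta\}+\omega^{-K}d+C\zeta^2.$$
Also $|Z-n\xi|\le2n|\delta_K-\xi|+Cn\zeta^2$. By Lemma 4 and (9),
$$\frac1{\sqrt N}\sum_t(Z_t-n\xi_t)=O_p\Big(\ell^C\lambda^Km^{1-\alpha/2}+\omega^{-K}N^{1/\alpha-1/2}+\frac{\ell^4}{\sqrt n}\Big).$$
The first term is at most $\ell^Cm^{-\eta(1-\alpha/2)}$. Since $\log\omega\sim\log n$, the second is at most $N^{-\eta(1/\alpha-1/2)/2}$. All three terms tend to zero. Comparing (3) with (1) proves Oracle equivalence.

*Proof of (ii) and (iii).* In both parts, $K\le(1-\eta)K^*(n)$ and $K=o(\ell)$. Pass to a subsequence on which the same term attains the maximum in $K^*(n)$.

If it is the first term, then $\log n\ge c\sqrt\ell$, so (N3) holds. Moreover $B\ge m^{\eta(1-\alpha/2)}\ge\ell^3$. Lemma 5(i) gives the conclusion.

If it is the second term, then $\log n\le C\sqrt\ell$, because $m^\alpha\ge n$. Moreover
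$$D\ge N^{1/2+\eta(1/\alpha-1/2)-o(1)}.$$
Thus $D\ge n\ell^2$ and $D/\sqrt N\to\infty$. Lemma 5(ii) gives the conclusion. ∎

One step on one batch takes $O(np^2)$ operations, including the median. For fixed $p$, Algorithm 1 thus has cost of order $(K+1)N$ at every batch size. Under (N4), Theorem 2 and (12) show that Oracle equivalence costs order $N\log N$ without splitting. With the batch size (13), it costs order $N\sqrt{\log N}$. No other batch size improves the leading constant in the number of steps.

### 3.4 Effect of the Stopping Rule

Let $r^{(j)}$ be the residual vector after $j$ steps. Subject to an iteration limit, `rlm` by default returns the first iterate $j\ge1$ for which
$$\|r^{(j)}-r^{(j-1)}\|_2\le\tau\|r^{(j-1)}\|_2,\tag{14}$$
with $\tau=10^{-4}$. Large errors inflate the right side and cause early stopping.

**Theorem 3.** *Assume (N1)–(N3), and use (14) on each batch with any fixed $\tau>0$. With probability tending to one, every batch stops after one step. For standard Cauchy errors, this has two consequences.*

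*(i) The error of the merged estimator has exact order $b^{-1/2}+n^{-1}$. It is consistent if and only if $b\to\infty$.*

*(ii) The full-data fit converges in distribution to $\theta_0+T(Y)$, where $Y$ has characteristic function $\exp(-E|u^T\Sigma^{-1}x|)$. Almost surely, $T(Y)\ne0$.*

*Proof.* Let $Q=(\sum_i\epsilon_i^2)^{1/2}$ within a batch. By (N1), $Q\ge(n/\ell^2)^{1/\alpha}$ except with probability $e^{-c_1\ell^2}$. Hoeffding's inequality for the error signs, together with (R1), gives $|S|\le C\ell Q$ except with probability $2N^{-2}$. With probability tending to one, all batches are regular and satisfy both bounds.

For each such batch, $d\le C\ell Q/n$. Hence $\|r^{(0)}\|_2\ge Q-C\sqrt n\,d\ge Q/2$. By (4), $\|r^{(1)}-r^{(0)}\|_2\le C\sqrt n(1+d)$. The ratio of these norms is at most
$$C\sqrt n\,(\ell^2/n)^{1/\alpha}+C\ell/\sqrt n,$$
which tends to zero because $\alpha<2$. Every batch therefore stops at $j=1$, and (i) follows from Theorem 1.

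For $b=1$ and Cauchy errors,
$$Ee^{iu^TS/N}=\big(Ee^{-|u^Tx|/N}\big)^N\to e^{-E|u^Tx|}.$$
Thus $\delta_0$ converges in distribution to $Y$. By Lemma 3, $\delta_1$ converges in distribution to $T(Y)$. The nonzero projections of $Y$ are Cauchy, so $Y\ne0$ almost surely. Lemma 6 completes the proof. ∎

## 4 Numerical Studies

This section evaluates the constants and examines published results. We ran no new simulations.

For standard Cauchy errors and the default $\kappa$, we have $k_0\approx1.994$ and
$$a=\frac2\pi\arctan k_0\approx0.704,\qquad Ew_{k_0}(\epsilon)=a+\frac{k_0}\pi\log(1+k_0^{-2})\approx0.846.$$
Hence $\lambda\approx0.168$ and $L\approx1.78$. The two thresholds in (12) are about $0.28\log N$ and $0.37\sqrt{\log N}$. These are leading terms, and lower-order terms can matter at practical sample sizes.

With four standard normal covariates, the covariance in (1) corresponds to a mean squared error of about $14.06/N$. Table 1 compares this value with the homogeneous Cauchy results in Experiment 2 of Tao and Wang (2022).

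**Table 1.** Mean squared error in units of $10^{-4}$.

| $N$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| Exact Oracle, asymptotic value | 140.6 | 14.06 | 1.41 | 0.141 |
| Full-data fit, reported | 146.1 | 16.92 | 3.82 | 7.165 |
| UHR with $n=100$, reported | 162.3 | 16.29 | 1.62 | 0.156 |

The reported UHR errors stay slightly above the Oracle value. It is the full-data fit that departs from theory, and its error even rises between $N=10^5$ and $N=10^6$.

Theorem 3 does not apply literally at these sizes, but a heuristic calculation points to the same cause. Suppose the default tolerance was used. The residual norm has order $N$, so (14) accepts a parameter step of length about $\tau\sqrt N$. At $N=10^6$ this is $0.1$. The remaining error is about $\lambda/(1-\lambda)\approx0.2$ times the last step. This suggests a squared error of a few times $10^{-4}$, in line with the table.

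## 5 Conclusions and Discussions

Under symmetric errors with tail index in $[1,2)$, splitting the data makes IRLS converge faster in the statistical sense. A fixed number of steps improves the rate of least squares by a power of $N$. The number of steps needed for Oracle equivalence falls from $(1-\alpha/2)\Lambda$ to $(1-\alpha/2)\sqrt\Lambda$. Both results come with matching lower bounds. The proofs also cover the simple average of the local fits, on replacing $Z=G\delta_K$ by $n\delta_K$.

The lower bounds concern Algorithm 1 with equal batch sizes. They do not apply to Newton steps, robust starts or starts taken from earlier batches, which can be cheaper. Condition (N4) is used only in Theorem 2(i), and we have not verified it for every design at the default tuning constant. Asymmetric errors would add a bias that need not average out. That case, tail indices below one and growing dimension remain to be studied.
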